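\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\Pn{\mathbb{P}_n}
\def\PS{{\sf PS}}
\def\OR{{\sf OR}}
\def\KL{{\rm KL}}
\def\tr{{\rm tr}}
\def\Msc{\mathcal{M}}
\def\Asc{\mathcal{A}}
\def\Nsc{\mathcal{N}}
\def\Gsc{\mathcal{G}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\trans{^{\sf T}}

\begin{document}

\title{Asymptotically Shortest Doubly Robust Confidence Intervals for a Bounded Outcome at High Confidence Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Doubly robust (DR) inference must be valid when either a propensity score (PS) model or an outcome regression (OR) model is correct. We determine how short a DR confidence interval can be as its error probability $\alpha$ tends to zero. The target is the mean of a bounded outcome under covariate shift, with compactly supported covariates and parametric working models on compact parameter sets. We construct one interval with finite-sample coverage under either model. Under overlap and nondegeneracy conditions, and for $\log(1/\alpha)=o(n)$, every other DR interval contains it to first order. This holds at fixed laws and along bounded local perturbations within either model, and the endpoints have a closed form. At a fixed law with one correct model, the interval has the precision of that model's efficient estimator. With two correct models, it has the precision given by the larger of their two efficiency bounds, which can be strictly below the bound for regular DR estimators. The formula gives the whole transition between these cases. We also find the exact value of a random PS misspecification spread over a slowly growing, well-conditioned basis. At fixed alternatives, the associated tests attain the optimal error exponent without any overlap condition.
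\end{abstract}

\section{Introduction}

\subsection{Background}

A doubly robust (DR) analysis uses a propensity score (PS) model and an outcome regression (OR) model, and must be valid if either is correct. This protection costs precision. Lyu and Liu (2023) showed that part of the cost can be recovered when the PS model is wrong and the OR model is right. Their propensity score augmented DR (PAD) estimator adds a combination of basis functions to the fitted weights. They left open how to choose the basis, and suggested letting it grow.

Their result raises a question that does not refer to any estimator: at a given data law, how precise can DR inference be? Classical efficiency theory gives a discontinuous answer. If only the OR model is correct, the bound is that of the OR model, however slight the failure of the PS model. If both are correct, it jumps to the nonparametric bound. The theory does not say how wrong the PS model must be before a gain is available. Nor does it say whether one procedure can be best at all laws.

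We answer these questions for confidence intervals whose error probability tends to zero, however slowly. Small error probabilities arise, for example, when many outcomes are screened with a multiplicity correction.

\subsection{Problem setup}

We observe $n$ independent copies of $O=(X,\Delta,\Delta Y)$. Here $\Delta=1$ marks a labeled source unit and $\Delta=0$ an unlabeled target unit, so the two group sizes are random. Write $\pi(x)=P(\Delta=1\mid X=x)$, and let $m(x)$ be the conditional mean of $Y$, assumed common to both groups. The parameter is $\mu=\EE\{m(X)\mid\Delta=0\}$. It is the counterfactual mean in an average treatment effect on the treated.

As in Lyu and Liu (2023), the PS model makes the density ratio log-linear, so that $\{1-\pi(x)\}/\pi(x)=\exp(x\trans\theta)$ for some $\theta\in\Theta_\PS$. The OR model states that $m(x)=g(x\trans\theta)$ for some $\theta\in\Theta_\OR$. Define
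\begin{align*}
R_\PS(\theta)&=\Delta-\{1+\exp(X\trans\theta)\}^{-1},&\psi_\PS(\theta,\mu)&=\Delta\exp(X\trans\theta)(Y-\mu),\\
R_\OR(\theta)&=\Delta\{Y-g(X\trans\theta)\},&\psi_\OR(\theta,\mu)&=(1-\Delta)\{g(X\trans\theta)-\mu\}.
\end{align*}
For $A\in\{\PS,\OR\}$ and $\mu\in[0,1]$, let $\Msc_A(\mu)$ contain the laws $Q$ for which some $\theta\in\Theta_A$ satisfies
\begin{equation}
\EE_Q\{R_A(\theta)\mid X\}=0,\qquad \EE_Q\psi_A(\theta,\mu)=0.\label{eq:model}
\end{equation}
These are the laws under which model $A$ is correct and gives the target mean $\mu$. Put $\Msc(\mu)=\Msc_\PS(\mu)\cup\Msc_\OR(\mu)$. A random interval $C$ is a \emph{DR interval of level $1-\alpha$} if
\[
Q^n(\mu\notin C)\le\alpha\quad\text{for all }\mu\in[0,1]\text{ and }Q\in\Msc(\mu).
\]
Throughout, $L=\log(1/\alpha)$ and $\eps=(2L/n)^{1/2}$. As $\alpha\to0$, a Wald interval with asymptotic variance $V$ has half-length $\eps V^{1/2}\{1+o(1)\}$.

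\subsection{Related literature}

Augmented weighting goes back to Robins, Rotnitzky and Zhao (1994). Let $V$ be the nonparametric efficiency bound for $\mu$ (Hahn, 1998). Let $V_\PS$ and $V_\OR$ be the bounds in the two working models; see Chen, Hong and Tarozzi (2008) and the comparison in Tan (2007). When both models are correct, regular DR estimators cannot improve on $V$ (Robins and Rotnitzky, 2001). Cao, Tsiatis and Davidian (2009), Tan (2010) and Shu and Tan (2018) reduce the variance when only the PS model is correct, and PAD treats the opposite case. These improvements compare asymptotic variances at a fixed law, within a specified family of estimators.

Optimal testing at small error probabilities is governed by Kullback--Leibler divergence (Bahadur, 1967; Kitamura, 2001). Ram and Ramdas (2026) and Degenne and Serr\'e (2026) characterize the optimal exponent and sequential sample size for general composite nulls at a fixed alternative. Our Theorem~\ref{thm:ld} is an explicit instance of that theory. With known propensities, Wang (2026) obtains the efficiency bound as a local limit of such an exponent. Ermakov (2012) gives moderate deviation bounds in regular models. Our main results concern a union of two models, one of which may be wrong by an amount that shrinks with the interval, possibly in a growing number of directions.

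We use several known ideas. Testing a union of nulls by rejecting each is the intersection--union principle (Berger, 1982). Kang et al.\ (2022) take unions of intervals over candidate models, with specification tests, for possibly invalid instruments. Confidence sets that shrink when overidentifying restrictions fit poorly appear in Stock and Wright (2000). Our statistics are mixtures of betting martingales (Robbins, 1970; Agrawal, Koolen and Juneja, 2021; Waudby-Smith and Ramdas, 2024). Our lower bounds are related to the between-class moduli of Cai and Low (2004) and Armstrong and Koles\'ar (2018). The Gaussian mixture calculation for many basis functions comes from goodness-of-fit theory (Ingster and Suslina, 2003).

\subsection{Our contribution}

We propose the E-value Augmented Doubly robust (EAD) interval. For bounded outcomes and compact covariate and parameter sets, it is a DR interval at every $n$ and $\alpha$.

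Our main result, Theorem~\ref{thm:main}, also assumes overlap, nondegeneracy, $\alpha\to0$ and $L=o(n)$. At fixed laws and along bounded local perturbations within either model, every DR interval contains the EAD interval up to $o_p(\eps)$. In this regime, therefore, precision at one law need not be traded against precision at another. For instance, suppose that the OR model is correct and the PS model nearly so. The optimal interval is then the convex hull of
\[
\mu\pm\eps V_\OR^{1/2}\qquad\text{and}\qquad\mu+\eps b\pm\eps\{V_\PS(1-k^2)\}^{1/2},
\]
where the second piece is absent if $k>1$. Here $\eps k$ is the distance of the data law from the PS model in the Fisher metric, and $\eps b$ is the first-order bias from trusting that model. When both models are correct, the effective variance is $\max(V_\PS,V_\OR)$ rather than $V$.

Theorem~\ref{thm:many} treats a random misspecification spread over $K$ basis functions, for slowly growing $K$. For an orthogonal basis with equal norms, a misspecification of total information $I$ is worth exactly $I-(K/2)\log(1+2I/K)$. EAD attains this without knowing $K$ or $I$. Appendix~\ref{app:pad} finds the best basis for PAD itself under a correct variance model, and shows that even this basis generally falls short of $V_\OR$.

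\section{Method}

\subsection{Doubly robust testing}

To exclude a value $\mu$, a DR procedure must rule out both $\Msc_\PS(\mu)$ and $\Msc_\OR(\mu)$. Evidence against either equation in (\ref{eq:model}) counts. To collect both kinds, fix basis functions $\Phi_1,\Phi_2,\ldots$ and put, for $\vt=(\theta,\mu)$,
\[
U_A(O;\vt)=\big(\psi_A(\theta,\mu),\ R_A(\theta)\Phi_1(X),\ R_A(\theta)\Phi_2(X),\ldots\big).
\]
Coordinates are numbered from $0$. For a complete basis, (\ref{eq:model}) is equivalent to $\EE_QU_A(\vt)=0$. Let $\Lambda_A(\vt)$ be the set of finitely supported vectors $\lambda$ such that $1+\lambda\trans U_A(o;\vt)>0$ at every point $o$ of the sample space. For such $\lambda$, the variable $1+\lambda\trans U_A(\vt)$ is positive and has mean one under (\ref{eq:model}). That is, it is an e-value.

\subsection{EAD interval}

Algorithm~\ref{alg:1} averages these e-values over $\lambda$. Its first random summand detects departures in a few directions. Its second detects small departures spread over many.

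\begin{algorithm}[htb]
\caption{E-value Augmented Doubly robust (EAD) interval}\label{alg:1}
[Step 1] Let $\nu$ be the law of $\lambda^{(1)}+\lambda^{(2)}$, where
\[
\lambda^{(1)}=n^{-1/2}\tau_1(Z_0,Z_1,\ldots,Z_{K_1},0,\ldots),\qquad
\lambda^{(2)}=n^{-1/2}\tau_2(0,Z_1',\ldots,Z_{K_2}',0,\ldots).
\]
All variables are independent. The $Z$'s are standard normal, $\tau_1,\tau_2$ are half-Cauchy, and $K_1,K_2$ equal $i\ge1$ with probability $1/\{i(i+1)\}$.

\medskip
[Step 2] For each model $A$ and each $\vt\in\Theta_A\times[0,1]$, compute
\[
W_A(\vt)=\int_{\Lambda_A(\vt)}\prod_{i=1}^n\{1+\lambda\trans U_A(O_i;\vt)\}\,\nu(d\lambda).
\]

[Step 3] Put $W(\mu)=\min_A\inf_{\theta\in\Theta_A}W_A(\theta,\mu)$.

\medskip
[Step 4] Report the convex hull $C_n$ of $\{\mu:W(\mu)\le1/\alpha\}$.
\end{algorithm}

Heuristically, excluding $\mu$ takes $L$ units of log-evidence against each model. If the model is correct, a value at distance $\eps t$ from the truth supplies about $Lt^2/V_A$ units. If the model is wrong, its lack of fit supplies some of the evidence, and it retains fewer values of $\mu$. Once the lack of fit exceeds $L$, it retains none. The next section makes this precise and shows that no procedure can collect more evidence.

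\section{Asymptotic analysis}

\begin{assumption}\label{asu:1}
The covariate space $\mathcal X\subset\RR^d$ is compact, the first coordinate of $X$ is $1$, and $Y\in[0,1]$. The sets $\Theta_\PS,\Theta_\OR$ are compact. The link $g$ is twice continuously differentiable with $\dot g>0$. The $\Phi_i$ are continuous, bounded by one in absolute value, and have dense span in $C(\mathcal X)$.
\end{assumption}

\begin{assumption}\label{asu:2}
Under $P_0$, the function $\pi_0$ is bounded away from $0$ and $1$, the variance $v_0(x)={\rm Var}(Y\mid X=x,\Delta=1)$ is bounded away from $0$, and $\EE_0XX\trans$ is nonsingular. The set $\Asc\subset\{\PS,\OR\}$ of models correct at $P_0$ is nonempty. Each $A\in\Asc$ has its true coefficient in the interior of $\Theta_A$.
\end{assumption}

\begin{remark}
No smoothness is required of $v_0$, or of a nuisance function whose model is wrong. The procedure uses no working variance model.
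\end{remark}

We begin with validity and fixed alternatives. For a nonempty closed set $F\subset[0,1]$, the null hypothesis $H_F$ is $\bigcup_{\mu\in F}\Msc(\mu)$. Define
\[
D_A=\inf\{\KL(P\,\|\,Q):Q\in\Msc_A(\mu),\ \mu\in F\},\qquad D=\min(D_\PS,D_\OR).
\]
All proofs are in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:ld}
Under Assumption~\ref{asu:1}, the following hold for every data law $P$.
\begin{enumerate}
\item[(i)] {\bf Double robustness.} For all $n$ and $\alpha$, $C_n$ is a DR interval of level $1-\alpha$, and $p_n=\min\{1,1/\inf_{\mu\in F}W(\mu)\}$ is a valid $p$-value for $H_F$.
\item[(ii)] {\bf Optimal exponent.} $-n^{-1}\log p_n\to D$ in probability. Any valid $p$-values $p_n'$ for $H_F$ satisfy $P^n(-n^{-1}\log p_n'>D+\eta)\to0$ for all $\eta>0$.
\item[(iii)] {\bf Optimal sequential sample size.} Replace $n$ by $1$ in Step 1, and let $T$ be the first $n$ with $p_n<\alpha$. Then $T<\infty$ has probability at most $\alpha$ under $H_F$. If $0<D<\infty$, then $T/L\to1/D$ in probability as $\alpha\to0$, and any stopping times $T'$ with the same error guarantee satisfy $P\{T'\le(1-\eta)L/D\}\to0$ for all $\eta>0$.
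\end{enumerate}
\end{theorem}

By the chain rule, $D_\PS$ is at least the smallest expected divergence of the law of $\Delta\mid X$ from a member of the PS model. Whenever that quantity exceeds $D_\OR$, double robustness leaves the optimal exponent of the OR model unchanged.

For the main result, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_0)$, and put $\rho=P_0(\Delta=0)$. The nonparametric influence function is
\[
\varphi=\rho^{-1}\Big[\Delta\frac{1-\pi_0(X)}{\pi_0(X)}\{Y-m_0(X)\}+(1-\Delta)\{m_0(X)-\mu_0\}\Big],\qquad V=\|\varphi\|^2.
\]
For $A\in\Asc$, let $\Pi_A$ be the orthogonal projection onto
\[
\Nsc_A=\{R_A\,a(X):a\in L^2,\ \EE_0\,a(X)\partial_\theta R_A=0\},
\]
with $R_A$ and its derivative evaluated at the true coefficient. The space $\Nsc_A$ is the orthogonal complement of the tangent space of model $A$. Thus $\varphi_A=\varphi-\Pi_A\varphi$ is the efficient influence function in that model, and $V_A=\|\varphi_A\|^2$.

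Let $\alpha=\alpha_n$, and let the data law $P_n$ satisfy
\begin{equation}
dP_n/dP_0=1+\eps h_n,\qquad\sup_n\|h_n\|_\infty<\infty,\qquad\|h_n-h\|\to0.\label{eq:local}
\end{equation}
A fixed law corresponds to $h_n=0$. Write $\mu_n$ for the target mean under $P_n$, and define
\[
k_A=\|\Pi_Ah\|,\qquad b_A=-\langle\varphi,\Pi_Ah\rangle,\qquad
\Gamma(t)=\min_{A\in\Asc}\Big\{k_A^2+\frac{(t-b_A)^2}{V_A}\Big\}.
\]
If model $A\in\Asc$ is correct at every $P_n$, then $k_A=b_A=0$ (Lemma~\ref{lem:path}).

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asu:1} and~\ref{asu:2} and (\ref{eq:local}) hold, with $L\to\infty$ and $L=o(n)$. Suppose either that some $k_A=0$, or that some $k_A<1$ and none equals $1$. Let $t_-$ and $t_+$ be the smallest and largest $t$ with $\Gamma(t)\le1$.
\begin{enumerate}
\item[(i)] {\bf Endpoints.} The endpoints of $C_n$ are $\mu_n+\eps\{t_-+o_p(1)\}$ and $\mu_n+\eps\{t_++o_p(1)\}$.
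\item[(ii)] {\bf Optimality.} For all $\eta>0$, every sequence of DR intervals of level $1-\alpha_n$ contains $[\mu_n+\eps(t_-+\eta),\,\mu_n+\eps(t_+-\eta)]$ with probability tending to one.
\end{enumerate}
\end{theorem}

The competitor in (ii) may be tailored to $P_0$ and $h$, whereas $C_n$ uses neither. Part (ii) also holds for intervals whose error probability is only bounded by $\alpha_n^{1-o(1)}$.

\begin{corollary}\label{cor:1}
Let Assumptions~\ref{asu:1} and~\ref{asu:2} hold, with $L\to\infty$ and $L=o(n)$. Put $V_*=\max_{A\in\Asc}V_A$.
\begin{enumerate}
\item[(i)] {\bf Fixed laws.} Under $P_0$, the optimal half-length is $\eps V_*^{1/2}$ to first order.
\item[(ii)] {\bf Worst nearby law.} If both models are correct at $P_0$, the maximum of $t_+-t_-$ over bounded $h$ with $k_\PS=0$ or $k_\OR=0$ is $V^{1/2}+V_*^{1/2}$.
\item[(iii)] {\bf Intervals of stable length.} Suppose that both models are correct at $P_0$, and that a DR interval has length $\eps\{w+o_p(1)\}$ with the same $w$ under all sequences (\ref{eq:local}). Then $w\ge2V^{1/2}$.
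\end{enumerate}
\end{corollary}

\begin{remark}
Suppose that both models are correct. By Lemma~\ref{lem:path}(a), $V_\PS<V$ unless $m_0$ is linear in $X$, and $V_\OR<V$ unless $(1-\pi_0)v_0/(\pi_0\dot g)$ is linear in $X$. Both inequalities are strict for a binary outcome with logistic link, continuous covariates and nonzero slopes in both models. The EAD interval is then shorter than the locally efficient Wald interval along every sequence (\ref{eq:local}) in either model. By (iii), an interval of stable length cannot achieve this, whatever estimator it is centered on.
\end{remark}

In Theorem~\ref{thm:main} the direction of misspecification converges. We now spread it over $K=K_n$ basis functions. Write $\Phi=(\Phi_1,\ldots,\Phi_K)\trans$ and $\Sigma=\EE_0\,\pi_0(1-\pi_0)\Phi\Phi\trans$. For $s=s_n>0$, draw $\beta$ from $N(0,sI_K/n)$ conditioned on $|\beta|^2\le2sK/n$. Given $\beta$, sample the data from the law $P_\beta$ obtained from $P_0$ by replacing $\pi_0$ with
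\[
\pi_0+\pi_0(1-\pi_0)\Phi\trans\beta.
\]
The OR model remains correct. Let $\mu_\beta$ be the target mean, and put
\[
J=\tfrac12\{s\,\tr\Sigma-\log\det(I_K+s\Sigma)\}.
\]

\begin{assumption}\label{asu:3}
Both models are correct at $P_0$. The eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$. Moreover $K\to\infty$, $\log K=o(L)$, $(K+L)^6=o(n)$, and $J/L\to j\in[0,\infty)$.
\end{assumption}

\begin{theorem}\label{thm:many}
Under Assumptions~\ref{asu:1}--\ref{asu:3}, put
\[
w^2=\max\{V_\OR,\ (1-j)V_\PS\}.
\]
The following hold under the joint law of $\beta$ and the data.
\begin{enumerate}
\item[(i)] {\bf Endpoints.} The endpoints of $C_n$ are $\mu_\beta\pm\eps\{w+o_p(1)\}$.
\item[(ii)] {\bf Optimality.} For all $\eta\in(0,w)$, every sequence of DR intervals of level $1-\alpha_n$ contains $\mu_\beta\pm\eps(w-\eta)$ with probability tending to one.
\end{enumerate}
\end{theorem}

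\begin{remark}
The eigenvalue condition holds for a cosine basis on a cube with a covariate density bounded above and below. If $\Sigma$ is a multiple of the identity, then
\[
J=I-\frac K2\log\Big(1+\frac{2I}K\Big),\qquad I=\frac{s\,\tr\Sigma}2,
\]
and $I$ equals $n\KL(P_\beta\|P_0)$ to first order. Hence $J\sim I$ when $K\ll I$, and $J\sim I^2/K$ when $K\gg I$. If $V_\PS>V_\OR$, the precision of the OR model is attainable exactly when $j\ge1-V_\OR/V_\PS$. For $I\gg L$, this boundary is $K\sim I^2/\{L(1-V_\OR/V_\PS)\}$.
\end{remark}

\section{Discussion}

Our results identify where the gain under a wrong PS model comes from. Lack of fit is evidence against every hypothesis that uses the model, and it reduces the evidence that must come from the value of $\mu$. Theorems~\ref{thm:main} and~\ref{thm:many} give the exact amount. The gain relies on one model being right. If both are wrong, the EAD interval has no coverage guarantee and may be short or empty.

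We prove optimality only to first order as $\alpha\to0$. At $\alpha=0.05$ the interval is valid, but the cost of mixing may outweigh the gain, and we have not evaluated it numerically. Algorithm~\ref{alg:1} also requires integration and a possibly nonconvex minimization. Efficient computation, unbounded outcomes and faster growth of $K$ are not treated here.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Agrawal, S., Koolen, W. M. and Juneja, S. (2021). Optimal best-arm identification methods for tail-risk measures. \emph{NeurIPS} 34.

Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

Bahadur, R. R. (1967). Rates of convergence of estimates and test statistics. \emph{Ann. Math. Statist.} 38.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics} 24.

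Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.} 32.

Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. \emph{Biometrika} 96.

Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \emph{Ann. Statist.} 36.

Degenne, R. and Serr\'e, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Ermakov, M. (2012). The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. \emph{Electron. J. Statist.} 6.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.

Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}.

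Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kang, H., Lee, Y., Cai, T. T. and Small, D. S. (2022). Two robust tools for inference about causal effects with invalid instruments. \emph{Biometrics} 78.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica} 69.

Lyu, L. and Liu, M. (2023). Improve efficiency of doubly robust estimator when propensity score is misspecified. arXiv:2301.02162.

Ram, A. and Ramdas, A. (2026). The optimal betting wealth growth rate. arXiv:2604.25280.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41.

Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer''. \emph{Statist. Sinica} 11.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.

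Shu, H. and Tan, Z. (2018). Improved estimation of average treatment effects on the treated: local efficiency, double robustness, and beyond. arXiv:1808.01408.

Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. \emph{Econometrica} 68.

Tan, Z. (2007). Comment: Understanding OR, PS and DR. \emph{Statist. Sci.} 22.

Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. \emph{Biometrika} 97.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, R. (2026). The certification exponent: instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86.
\par}

\appendix
\numberwithin{equation}{section}

\section{The best basis for PAD}\label{app:pad}

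This section uses the two-sample setting of Lyu and Liu (2023). Suppose that the OR model and the working variance $v$ are correct, with $v$ bounded above and below, and that the true density ratio $r_0$ is square integrable. Put $\langle a,a'\rangle_v=\EE_{\mathcal S}(aa'v)$, where $\mathcal S$ is the source population.

Let $w_{\sf DR}=\bar r+\mathbf L\trans X$, with the limiting weight $\bar r$ and the vector $\mathbf L$ defined in their Section 2.2. Let $w_\OR$ be the projection of $r_0$ onto the span $\mathcal U$ of the coordinates of $X\dot g/v$. Apart from a common target-sampling term, the efficient OR estimator has variance $\|w_\OR\|_v^2$. PAD has variance $\|w_{\sf DR}+u\|_v^2$, where the augmentation $u$ minimizes this norm under their constraints.

\begin{proposition}
If $r_0\ne w_\OR$, the minimum of $\|w_{\sf DR}+u\|_v^2$ over all square integrable bases is
\[
\|w_\OR\|_v^2+\frac{\langle w_{\sf DR}-w_\OR,\ r_0-w_\OR\rangle_v^2}{\|r_0-w_\OR\|_v^2}.
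\]
\end{proposition}

\begin{proof}
Their centering of the basis says that $u\perp r_0$, and their linear constraint says that $u\perp\mathcal U$. So the norm is at least that of the projection $w^*$ of $w_{\sf DR}$ onto $\mathcal U+{\rm span}(r_0)$. Equality holds for any basis whose span contains $w^*-w_{\sf DR}$. The definition of $\mathbf L$ gives $\EE_{\mathcal S}(w_{\sf DR}X\dot g)=\EE_{\mathcal S}(r_0X\dot g)$, so the projection of $w_{\sf DR}$ onto $\mathcal U$ is $w_\OR$. The formula follows because $r_0-w_\OR\perp\mathcal U$.
\end{proof}

\section{Asymptotic justification}\label{app:proof}

Assumption~\ref{asu:1} is in force throughout. The sample space is compact and each coordinate of $U_A$ is jointly continuous. By Fatou's lemma $W_A$ is lower semicontinuous in the data and $\vt$, so the infima used above are measurable. We write $\Pn$ for the sample average, and identify $\RR^{K_0+1}$ with vectors supported on coordinates $0,\ldots,K_0$. Constants $c,C$ are positive and may change.

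\subsection{Technical lemmas}

\begin{lemma}\label{lem:change}
For laws $\bar P\ll\bar Q$, an event $E$ and $x\in\RR$,
\[
\bar P(E)\le e^x\bar Q(E)+\bar P\{\log(d\bar P/d\bar Q)>x\}.
\]
In particular, suppose that $L\to\infty$, that $Q_n\in\Msc(\mu_n')$, and that for some $\eta>0$ we have $\log(d\bar P_n/dQ_n^n)\le(1-\eta)L$ with $\bar P_n$-probability tending to one. Then every DR interval contains $\mu_n'$ with $\bar P_n$-probability tending to one.
\end{lemma}

\begin{proof}
Split $E$ according to whether the log ratio exceeds $x$. For the second claim take $x=(1-\eta)L$, so that the first term is at most $e^{-\eta L}$.
\end{proof}

\begin{lemma}\label{lem:mass}
Fix $K_0\ge1$. For $\lambda_0\in\RR^{K_0+1}$, the ball of radius $n^{-1/2}$ about $\lambda_0$ in $\RR^{K_0+1}$ has probability at least $c(1+n^{1/2}|\lambda_0|)^{-K_0-2}$, both under $\nu$ and under the law of $\lambda^{(1)}$. Every nonempty open subset of $\RR^{K_0+1}$ has positive $\nu$-probability.
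\end{lemma}

\begin{proof}
Put $r=1+n^{1/2}|\lambda_0|$. The event that $K_1=K_0$, $K_2=1$, $|\tau_2Z_1'|\le1/2$ and $\tau_1\in[r,2r]$ has probability at least $c/r$. Given this event, $n^{1/2}\lambda^{(1)}$ has density at least $cr^{-K_0-1}$ within distance $1/2$ of $n^{1/2}\lambda_0$. The last claim holds because Gaussian densities are positive.
\end{proof}

\begin{lemma}\label{lem:dual}
Fix $P$, $A$ and $\vt$, and let $r<\inf\{\KL(P\|Q):\EE_QU_A(\vt)=0\}$. Then some $\lambda\in\Lambda_A(\vt)$ has $\EE_P\log\{1+\lambda\trans U_A(\vt)\}>r$.
\end{lemma}

\begin{proof}
If $r<0$, take $\lambda=0$. Otherwise the set $\mathcal B=\{Q:\KL(P\|Q)\le r\}$ contains $P$. It is convex, and it is weakly compact by lower semicontinuity. For each $Q\in\mathcal B$, some coordinate of $\EE_QU_A(\vt)$ is nonzero, and by compactness finitely many coordinates suffice. The image of $\mathcal B$ in those coordinates is compact, convex and misses $0$. Hence some $f=\lambda\trans U_A(\vt)$ has $\EE_Qf>0$ for all $Q\in\mathcal B$.

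The rest is the one-dimensional duality of Honda and Takemura (2010). If $f\ge0$, then $\EE_P\log(1+tf)\to\infty$ as $t\to\infty$, and we are done. Otherwise let $t^*$ maximize $\EE_P\log(1+tf)$ on $[0,-1/\min f]$. Since $\EE_Pf>0$, we have $t^*>0$. The left derivative at $t^*$ is nonnegative, which gives $\EE_P(1+t^*f)^{-1}\le1$, with equality if $t^*$ is interior.

Let $Q$ be $(1+t^*f)^{-1}P$ with any remaining mass placed at a minimizer of $f$, where $1+t^*f$ then vanishes. We get $\EE_Q(1+t^*f)=1$, so $\EE_Qf=0$ and $Q\notin\mathcal B$. Thus $\EE_P\log(1+t^*f)=\KL(P\|Q)>r$. By concavity the inequality persists for slightly smaller $t$, and then $1+tf>0$ everywhere.
\end{proof}

For $A\in\Asc$, write $\vt_0=(\theta_0,\mu_0)$ for the true value, $R=R_A(\theta_0)$, $\sigma^2(X)=\EE_0(R^2\mid X)$ and $q(X)=\EE_0(\partial_\theta R_A\mid X)$. Explicitly, $q=\pi_0(1-\pi_0)X$ for the PS model and $q=-\pi_0\dot gX$ for the OR model. Under Assumption~\ref{asu:2}, $\sigma^2\ge c$, and the mean value theorem gives
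\begin{equation}
|\EE_0XR_A(\theta)|\ge c|\theta-\theta_0|\qquad(\theta\in\Theta_A).\label{eq:ident}
\end{equation}

\begin{lemma}\label{lem:path}
Let Assumption~\ref{asu:2} hold, let $A\in\Asc$, and let $\eps\to0$.
\begin{enumerate}
\item[(a)] $\Pi_A$ preserves boundedness, and $\Pi_Af=0$ if and only if $\EE_0(Rf\mid X)=-q\trans u$ for some $u\in\RR^d$. Also $V_A>0$. If both models are correct, then $\Nsc_\PS\perp\Nsc_\OR$ and $V\le V_\PS+V_\OR$.
\item[(b)] If $dQ/dP_0=1+\eps f$ with $\|f\|_\infty\le C$, the target mean of $Q$ is $\mu_0+\eps\langle\varphi,f\rangle+O(\eps^2)$.
\item[(c)] If $f$ is bounded with mean zero and $\Pi_Af=0$, there are laws $Q_\eps$ in model $A$ with $dQ_\eps/dP_0=1+\eps f+O(\eps^2)$ uniformly.
\item[(d)] If the laws in (\ref{eq:local}) all lie in model $A$, then $\Pi_Ah=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Within $\{Ra(X)\}$, the space $\Nsc_A$ is the orthogonal complement of the coordinates of $Rq/\sigma^2$. Hence
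\begin{equation}
\Pi_Af=R\{\EE_0(Rf\mid X)+q\trans u\}/\sigma^2,\qquad u=-\{\EE_0(qq\trans/\sigma^2)\}^{-1}\EE_0(Rfq/\sigma^2).\label{eq:proj}
\end{equation}
This gives the first two claims. The function $\Delta(Y-m_0)$ is orthogonal to $\Nsc_\PS$, and $\Delta(Y-m_0)\dot g/v_0$ is orthogonal to $\Nsc_\OR$. Both have positive inner product with $\varphi$, so $V_A>0$. Conditioning on $(X,\Delta)$ shows that $\Nsc_\PS\perp\Nsc_\OR$. Therefore $(V-V_\PS)+(V-V_\OR)\le V$.

(b) With $\omega=(1-\pi)/\pi$, direct calculation gives
\[
\rho\,\EE_Q\varphi=Q(\Delta=0)(\mu_Q-\mu_0)+\EE_Q\{\pi_Q(\omega_0-\omega_Q)(m_Q-m_0)\}.
\]
The left side is $\rho\eps\langle\varphi,f\rangle$, the last term is $O(\eps^2)$, and $Q(\Delta=0)=\rho+O(\eps)$.

(c) Take $u$ from (a) and put $R_\eps=R_A(\theta_0+\eps u)$. Define
\[
\frac{dQ_\eps}{dP_0}=1+\eps f-R\,\frac{\EE_0\{R_\eps(1+\eps f)\mid X\}}{\EE_0(R_\eps R\mid X)}.
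\]
The numerator is $\eps q\trans u+\eps\EE_0(Rf\mid X)+O(\eps^2)=O(\eps^2)$, and the denominator is $\sigma^2+O(\eps)$. So this is a probability density for small $\eps$. It makes the conditional mean of $R_\eps$ zero.

(d) Let $\theta_n$ be the coefficient of $P_n$. Then $\EE_0\{R_A(\theta_n)(1+\eps h_n)\mid X\}=0$, and (\ref{eq:ident}) gives $\theta_n-\theta_0=O(\eps)$. Divide by $\eps$ and pass to a subsequence on which $(\theta_n-\theta_0)/\eps\to u$. This yields $\EE_0(Rh\mid X)=-q\trans u$.
\end{proof}

In the next lemma, $U$ denotes the coordinates $0,\ldots,K_0$ of $U_A$.

\begin{lemma}\label{lem:local}
Let Assumption~\ref{asu:2} hold, with $A\in\Asc$, $L\to\infty$ and $L=o(n)$. Suppose that for every fixed $K_0$, in probability,
\begin{equation}
\sup_\vt\frac{|\Pn U(\vt)-\EE_0U(\vt)-\eps\EE_0hU(\vt_0)|}{\eps+|\vt-\vt_0|}\to0,\qquad(\Pn-\EE_0)U(\vt_0)U(\vt_0)\trans\to0.\label{eq:cond}
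\end{equation}
\begin{enumerate}
\item[(a)] For some $B$, with probability tending to one, $W_A(\vt)>1/\alpha$ whenever $|\vt-\vt_0|\ge B\eps$.
\item[(b)] Put $t=(\mu-\mu_0)/\eps-\langle\varphi,h\rangle$. For all $B,\eta>0$ there are $K_0$ and an affine map $t\mapsto\bar\lambda(t)\in\RR^{K_0+1}$ such that, with probability tending to one,
\[
\sum_{i=1}^n\log\{1+\lambda\trans U(O_i;\vt)\}\ge L\Big\{k_A^2+\frac{(t-b_A)^2}{V_A}-\eta\Big\}
\]
whenever $|\vt-\vt_0|\le B\eps$ and $|\lambda-\eps\bar\lambda(t)|\le n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $n^{-1/2}=o(\eps)$ and $n\eps^2=2L$. Every $\lambda$ used below has $\sup|\lambda\trans U|\to0$, and so belongs to $\Lambda_A(\vt)$.

(a) We have $\EE_0\{R_A(\theta)\mid X\}=O(|\theta-\theta_0|)$. So (\ref{eq:ident}) survives, with a smaller constant, when $X$ is replaced by a close uniform approximation from the span of the basis. Also $\EE_0\psi_A(\vt)=-\rho(\mu-\mu_0)+O(|\theta-\theta_0|)$. Hence $|\EE_0U(\vt)|\ge c|\vt-\vt_0|$ for some $K_0$.

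For large $B$, (\ref{eq:cond}) then gives $|\Pn U(\vt)|\ge cB\eps/2$ on $|\vt-\vt_0|\ge B\eps$, with probability tending to one. Let $\lambda$ lie within $n^{-1/2}$ of $\eps\Pn U(\vt)/|\Pn U(\vt)|$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\sum_i\log\{1+\lambda\trans U(O_i;\vt)\}\ge n\eps^2(cB/4-C),
\]
where $C$ does not depend on $B$. This is at least $2L$ for large $B$. By Lemma~\ref{lem:mass}, $\log W_A(\vt)\ge2L-O(\log L)>L$.

(b) Put $y=(\vt-\vt_0)/\eps$. Uniformly over bounded $y$ and $\bar\lambda$, and over $|\lambda-\eps\bar\lambda|\le n^{-1/2}$, Taylor expansion and (\ref{eq:cond}) give
\begin{equation}
L^{-1}\sum_i\log\{1+\lambda\trans U(O_i;\vt)\}=2\langle f,h\rangle+2\dot f\trans y-\|f\|^2+o_p(1).\label{eq:quad}
\end{equation}
Here $f=\bar\lambda\trans U(\vt_0)=\bar\lambda_0\psi_A(\vt_0)+Ra(X)$ with $a=\sum_{i\ge1}\bar\lambda_i\Phi_i$. The vector $\dot f$ is the gradient at $\vt_0$ of $\EE_0\{\bar\lambda_0\psi_A(\vt)+R_A(\theta)a(X)\}$. The nonrandom part of (\ref{eq:quad}) is defined for all $(\bar\lambda_0,a)\in\RR\times L^2$, and is continuous in this pair uniformly over bounded $y$.

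Elements of $\Nsc_A$ have this form with $\bar\lambda_0=0$ and $\dot f=0$. Moreover $\rho\varphi=\psi_A(\vt_0)+Ra$, with $a=-(m_0-\mu_0)/\pi_0$ for the PS model and $a=(1-\pi_0)/\pi_0$ for the OR model. In both cases, differentiation shows that the gradient attached to $\varphi$ is $0$ in $\theta$ and $-1$ in $\mu$. The same therefore holds for $\varphi_A$. Take
\[
f=\Pi_Ah+(b_A-t)\varphi_A/V_A.
\]
We have $\langle\varphi_A,h\rangle-(\mu-\mu_0)/\eps=b_A-t$ and $\varphi_A\perp\Pi_Ah$. So both $\langle f,h\rangle+\dot f\trans y$ and $\|f\|^2$ equal $k_A^2+(t-b_A)^2/V_A$, and so does the nonrandom part of (\ref{eq:quad}). Finally, approximate the two functions $a$ attached to $\Pi_Ah$ and $\varphi_A$ in $L^2$ by finite combinations of the basis. As $t$ and $y$ are bounded, we can do this while losing at most $\eta/2$.
\end{proof}

To verify (\ref{eq:cond}) we use one standard fact. For a bounded class of functions that is uniformly Lipschitz in a compact Euclidean parameter, sample means differ from expectations by $O_p(n^{-1/2})$, uniformly over the class and over sampling laws (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

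For the last lemma take $A=\PS$, and put $M=K+L$, $\xi=n^{1/2}\Pn R\Phi$ and $H=(\Sigma+I_K/s)^{-1}$. Define
\[
\Gsc(x)=\int\exp(z\trans x-z\trans\Sigma z/2)\,N(dz;0,sI_K)=\det(I_K+s\Sigma)^{-1/2}\exp(x\trans Hx/2).
\]

\begin{lemma}\label{lem:many}
In the setting of Theorem~\ref{thm:many}, the following hold.
\begin{enumerate}
\item[(a)] $sK=O(M)$, $s=o(L)$, and $dP_\beta/dP_0=1+R\Phi\trans\beta=1+O(Mn^{-1/2})$. For nonrandom $f_n$ bounded in $L^2(P_0)$, $\EE_\beta f_n-\EE_0f_n=o_p(\eps)$.
\item[(b)] $\log\Gsc(\xi)=J+o_p(L)$ and $|\xi|^2=O_p(M)$. For nonrandom unit vectors $e_0$, $e_0\trans H\xi=o_p(L^{1/2})$.
\item[(c)] Fix $K_0$ and $B$, and let $r_n\to\infty$ slowly enough. Uniformly over $|z|^2\le r_nM$, $|\vt-\vt_0|\le B\eps$, and $\lambda\in\RR^{K_0+1}$ with $|\lambda|\le B\eps$,
\[
n\Pn\log\frac{1+\lambda\trans U(\vt)+n^{-1/2}R_\PS(\theta)\Phi\trans z}{1+\lambda\trans U(\vt)}=z\trans(\xi+e)-\frac{z\trans\Sigma z}2+o_p(1).
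\]
Here $e=n^{1/2}\EE_0[\Phi\{q\trans(\theta-\theta_0)-R\lambda\trans U(\vt_0)\}]$ has norm $O(L^{1/2})$, and lies in a nonrandom subspace of dimension at most $d+K_0+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditioning event for $\beta$ has probability tending to one. We may therefore use Gaussian moments to prove statements about $\beta$ in probability.

(a) The eigenvalue condition gives $K\min(s,s^2)\asymp J=O(L)$. Since $K\to\infty$, the first two claims follow. The third follows from $|\Phi|\le K^{1/2}$. For the last, the difference is $\beta\trans\EE_0(R\Phi f_n)$, and
\begin{equation}
|\EE_0(R\Phi f_n)|\le\|\Sigma\|_{\rm op}^{1/2}\|f_n\|.\label{eq:bessel}
\end{equation}
So the difference is $O_p\{(s/n)^{1/2}\}=o_p(\eps)$.

(b) Write $\xi=\Sigma z_*+\zeta$ with $z_*=n^{1/2}\beta$. Given $\beta$, the vector $\zeta$ is a centered and normalized i.i.d.\ sum. Its covariance is within $O(Mn^{-1/2})$ of $\Sigma$ in operator norm. Put $s_1=\min(s,1)$, so that $\|H\|_{\rm op}=O(s_1)$. The three terms of $\xi\trans H\xi$ behave as follows.
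\begin{itemize}
\item $z_*\trans\Sigma H\Sigma z_*$ has mean $s\,\tr(\Sigma^2H)$ and variance $O(Ks^2s_1^2)$.
\item $2z_*\trans\Sigma H\zeta$ has conditional mean zero and variance $O(Kss_1^2)$.
\item $\zeta\trans H\zeta$ has conditional mean $\tr(\Sigma H)+o(1)$ and variance $O(Ks_1^2+K^2/n)$.
\end{itemize}
Each variance is $o(L^2)$, because $Kss_1=O(L)$ and $s=o(L)$. The means sum to $s\,\tr\Sigma+o(1)$, which proves the first claim. The same decomposition gives $|\xi|^2=O_p(sK+K)$ and $e_0\trans H\xi=O_p\{(1+s)^{1/2}\}$.

(c) Expand both logarithms to second order. Their arguments are $1+O(r_n^{1/2}Mn^{-1/2})$, so the total remainder is $O(r_n^{3/2}M^3n^{-1/2})$. The terms that remain are
\[
n^{1/2}z\trans\Pn[\Phi R_\PS(\theta)\{1-\lambda\trans U(\vt)\}]-\tfrac12z\trans\Pn\{R_\PS(\theta)^2\Phi\Phi\trans\}z.
\]
Substitute $R_\PS(\theta)=R+q\trans(\theta-\theta_0)+O(\eps^2)$ and separate the term $z\trans\xi$. In the other terms, replace $\vt$ by $\vt_0$ inside the averages and then $\Pn$ by $\EE_0$.

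The averaged matrices are $\Phi q\trans$, $R\Phi U\trans$ and $R^2\Phi\Phi\trans$. Their entries are bounded, and by (a) the replacements change them by $O_p(Mn^{-1/2})$ in root mean square. The first two have $O(K)$ entries, and are multiplied by $z$ and by a vector of norm $O(L^{1/2})$. The third has $K^2$ entries and is multiplied twice by $z$. The total error is thus $O_p(r_nM^3n^{-1/2})$. Both errors vanish for slowly growing $r_n$, as $M^6=o(n)$. The bound on $|e|$ follows from (\ref{eq:bessel}) and $q=\EE_0(R^2\mid X)X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ld}}

(i) If $Q$ satisfies (\ref{eq:model}), independence and Tonelli's theorem give $\EE W_A(\theta,\mu)\le1$. Since $W(\mu)\le W_A(\theta,\mu)$, both claims follow from Markov's inequality.

(ii) Fix $r<D$. By density of the basis, $\EE_QU_A(\vt)=0$ implies (\ref{eq:model}). So for each $A$ and $\vt\in\Theta_A\times F$, Lemma~\ref{lem:dual} gives $\lambda\in\Lambda_A(\vt)$ and $\delta>0$ with $\EE_P\log\{1+\lambda\trans U_A(\vt)\}>r+\delta$. On a neighborhood of $(\lambda,\vt)$, the function $\log(1+\lambda\trans U_A)$ changes by less than $\delta$, uniformly on the sample space.

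Cover $\Theta_A\times F$ by finitely many of these neighborhoods. The strong law and Lemma~\ref{lem:mass} then give $\liminf n^{-1}\log\inf_{\mu\in F}W(\mu)\ge r$ almost surely. This holds for both versions of Step 1. Now let $r\uparrow D$.

For the converse, suppose $D<\infty$ and choose $Q\in H_F$ with $\KL(P\|Q)<D+\eta/2$. Apply Lemma~\ref{lem:change} with $x=n(D+\eta/2)$ and $E=\{p_n'<e^{-n(D+\eta)}\}$. The first term is at most $e^{-n\eta/2}$, and the second vanishes by the law of large numbers. This applies to $p_n$ too.

(iii) With $\nu$ fixed, $W_A(\vt)$ is a nonnegative martingale under (\ref{eq:model}), with initial value at most one. Ville's inequality gives the error guarantee. The almost sure bound in (ii) gives $\limsup T/L\le1/D$. For the lower bound, put $n=\lfloor(1-\eta)L/D\rfloor$ and choose $Q\in H_F$ with $(1-\eta)\KL(P\|Q)<(1-\eta/2)D$. Apply Lemma~\ref{lem:change} to $\{T'\le n\}$ with $x=(1-\eta/2)L$. \qed

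\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:1}}

We first note that $t_-$ and $t_+$ are limits of points where $\Gamma<1$. This is clear if no $k_A$ equals $1$. Otherwise $k_A=0$ for one model and $k_{A'}=1$ for the other. Model $A'$ then contributes only the point $b_{A'}$, and $b_{A'}^2\le V-V_{A'}\le V_A$ by Lemma~\ref{lem:path}(a). So that point lies in the interval contributed by $A$.

\emph{Part (ii).} Take $A$ and $t$ with $k_A^2+(t-b_A)^2/V_A<1$, and put
\[
f=h-\Pi_Ah+(t-b_A)\varphi_A/V_A.
\]
Then $f$ is bounded, $\Pi_Af=0$, $\langle\varphi,f-h\rangle=t$, and $\|f-h\|^2=k_A^2+(t-b_A)^2/V_A$. Lemma~\ref{lem:path} gives laws $Q_\eps$ in model $A$ with target mean $\mu_n+\eps\{t+o(1)\}$. By Taylor expansion, $\log(dP_n^n/dQ_\eps^n)$ has mean $L\|f-h\|^2+o(L)$ and variance $O(L)$ under $P_n$. By Lemma~\ref{lem:change}, every DR interval contains this target mean with probability tending to one. Apply this to values of $t$ near $t_-$ and near $t_+$, and use convexity.

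\emph{Part (i).} The uniform bound stated after Lemma~\ref{lem:local} gives
\[
\Pn U(\vt)=\EE_0U(\vt)+\eps\EE_0h_nU(\vt)+O_p(n^{-1/2})
\]
uniformly in $\vt$. Together with the law of large numbers, this verifies (\ref{eq:cond}) for $A\in\Asc$. If $A\notin\Asc$, compactness gives $K_0$ with $\inf_\vt|\EE_0U(\vt)|>0$. The argument of Lemma~\ref{lem:local}(a) then shows that $\inf_\vt W_A(\vt)>1/\alpha$ with probability tending to one.

For $A\in\Asc$, Lemma~\ref{lem:local}(a) excludes all $\vt$ with $|\vt-\vt_0|\ge B\eps$. For the rest, Lemmas~\ref{lem:local}(b) and~\ref{lem:mass} give $\log W_A(\vt)\ge L\{\Gamma(t)-2\eta\}$. So with probability tending to one, every retained $\mu$ has $\Gamma(t)\le1+2\eta$, where $t=(\mu-\mu_n)/\eps+o(1)$. As $\eta\downarrow0$, these compact sets decrease to $\{\Gamma\le1\}$. This bounds $C_n$ from outside, and part (ii) applied to $C_n$ bounds it from inside.

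\emph{Corollary.} Part (i) is the case $h=0$. For (ii), the Cauchy--Schwarz inequality gives, whenever $k_A\le1$,
\[
|b_A|+\{V_A(1-k_A^2)\}^{1/2}\le k_A(V-V_A)^{1/2}+\{V_A(1-k_A^2)\}^{1/2}\le V^{1/2}.
\]
If $k_A=0$ and $A'$ is the other model, it follows that
\[
t_+-t_-\le\max(2V_A^{1/2},\ 2V_{A'}^{1/2},\ V_A^{1/2}+V^{1/2})\le V_*^{1/2}+V^{1/2}.
\]
For equality, take $V_A=V_*$ and $h=-\Pi_{A'}\varphi/V^{1/2}$. Then $k_A=0$, $k_{A'}^2=1-V_{A'}/V$ and $b_{A'}=(V-V_{A'})/V^{1/2}$, so $t_+=V^{1/2}$. For (iii), take $h=(\Pi_\OR\varphi-\Pi_\PS\varphi)/V^{1/2}$. Both $k_A$ are below one, and the same calculation gives $t_\pm=\pm V^{1/2}$. Theorem~\ref{thm:main}(ii) yields $w\ge2V^{1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:many}}

We have $\mu_\beta-\mu_0=\EE_\beta\{(1-\Delta)(m_0-\mu_0)\}/P_\beta(\Delta=0)$, which is $o_p(\eps)$ by Lemma~\ref{lem:many}(a). So intervals may be centered at either mean.

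\emph{Part (ii).} First condition on $\beta$. Each $P_\beta$ lies in the OR model, and $dP_\beta/dP_0\to1$ uniformly. By (\ref{eq:proj}), the OR bound at $P_\beta$ tends to $V_\OR$, and the remainders in Lemma~\ref{lem:path}(b) and (c) at $P_\beta$ are uniform in $\beta$. Apply the proof of Theorem~\ref{thm:main}(ii) with base law $P_\beta$, $A=\OR$ and $h=0$. It shows that every DR interval contains $\mu_\beta\pm\eps(V_\OR^{1/2}-\eta)$ with probability tending to one, for all small $\eta>0$.

Next let $\bar P_n$ be the marginal law of the sample. Lemma~\ref{lem:many}(c) with $\lambda=0$ and $\vt=\vt_0$, followed by part (b), gives
\[
\log(d\bar P_n/dP_0^n)\le\log\Gsc(\xi)+o_p(1)=jL+o_p(L).
\]
Suppose that $j+t^2/V_\PS<1$. Apply Lemma~\ref{lem:path}(c) to $f=t\varphi_\PS/V_\PS$. This gives $Q_\eps$ in the PS model, with target mean $\mu_0+\eps\{t+o(1)\}$ and density $1+\eps f_\eps$, where $\EE_0f_\eps=0$ and $f_\eps\to f$ uniformly. By Lemma~\ref{lem:many}(a), $\Pn f_\eps=o_p(\eps)$. Hence, under $\bar P_n$,
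\[
\log(dP_0^n/dQ_\eps^n)=-n\eps\Pn f_\eps+L\Pn f_\eps^2+o(L)=Lt^2/V_\PS+o_p(L).
\]
Add the last two displays and apply Lemma~\ref{lem:change}. Every DR interval contains the target mean of $Q_\eps$ with probability tending to one. Convexity completes the proof of (ii).

\emph{Part (i).} Condition (\ref{eq:cond}) holds with $h=0$ for both models. Indeed, Lemma~\ref{lem:many}(a) gives $(\EE_\beta-\EE_0)U(\vt_0)=o_p(\eps)$ and $(\EE_\beta-\EE_0)\{U(\vt)-U(\vt_0)\}=o(|\vt-\vt_0|)$. Put $t=(\mu-\mu_0)/\eps$. As in the proof of Theorem~\ref{thm:main}, model $A$ retains only points with $|\vt-\vt_0|\le B\eps$ and $t^2\le V_A+o_p(1)$. This is the required outer bound for the OR model, and for the PS model if $j=0$.

Let $j>0$. Then $cK^{-1/2}\le s\le L$ for large $n$, so $|\log s|=o(L)$. The event that $K_2=K$ and $\tau_2^2\in[s,(1+1/K)s]$ therefore has probability $e^{-o(L)}$. Given this event, the density of the $K$ nonzero coordinates $z$ of $n^{1/2}\lambda^{(2)}$ is at least $e^{-1/2}$ times the $N(0,sI_K)$ density.

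Restrict the integral defining $W_\PS(\vt)$ to this event, to $|z|^2\le r_nM$, and to $\lambda^{(1)}$ in the ball of Lemma~\ref{lem:local}(b). That ball has probability $e^{-o(L)}$ by Lemma~\ref{lem:mass}. All the resulting vectors $\lambda$ belong to $\Lambda_\PS(\vt)$ for large $n$. By Lemmas~\ref{lem:local}(b) and~\ref{lem:many}(c), uniformly over $|\vt-\vt_0|\le B\eps$,
\[
\log W_\PS(\vt)\ge L\Big(\frac{t^2}{V_\PS}-\eta\Big)+\inf_e\log\int_{|z|^2\le r_nM}\exp\Big\{z\trans(\xi+e)-\frac{z\trans\Sigma z}2\Big\}N(dz;0,sI_K)-o_p(L),
\]
where $e$ ranges over the vectors in Lemma~\ref{lem:many}(c).

The integral equals $\Gsc(\xi+e)$ times the probability of the ball $|z|^2\le r_nM$ under $N\{H(\xi+e),H\}$. This probability tends to one uniformly in $e$, because $|H(\xi+e)|^2+\tr H=O_p(M)$. Moreover
\[
\log\Gsc(\xi+e)\ge\log\Gsc(\xi)+e\trans H\xi=jL+o_p(L).
\]
This is uniform in $e$ by Lemma~\ref{lem:many}(b), since $e$ has norm $O(L^{1/2})$ and lies in a nonrandom subspace of bounded dimension.

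Thus, with probability tending to one, the PS model retains only values with $j+t^2/V_\PS\le1+2\eta$. Letting $\eta\downarrow0$ bounds $C_n$ from outside, and part (ii) bounds it from inside. \qed

\end{document}
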